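# Expectation-Complete Graph Representations without Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the main theorem of Welke, Thiessen, Jogl, and Gärtner (2023): sampled homomorphism counts separate all non-isomorphic graphs on at most $n$ vertices in expectation, and can be computed in expected polynomial time. The original proof combines a Poisson-distributed treewidth bound, a sampler for $k$-trees, and dynamic programming over tree decompositions. Our proof draws the pattern by coin tosses, counts by trying every map, and sums one series. It relies on no external result and gives an expected runtime that is linear in the number of vertices of the input graph.

## 1 Introduction

We revisit the random graph embeddings of Welke et al. (2023), which draw a pattern $F$ and represent a graph $G$ by the number of homomorphisms from $F$ to $G$. Their main result provides a pattern distribution with two properties. The expected embedding determines $G$ up to isomorphism, and the expected time to compute the embedding is polynomial in the size of $G$.

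Our observation is that this result needs no efficient counting algorithm. On graphs with at most $n$ vertices, one more pattern vertex multiplies the number of candidate maps by at most $n$. If that vertex is added with probability only $1/(2n)$, exhaustive search is cheap on average. Every pattern still has positive probability, which is all that completeness in expectation requires.

Section 2 fixes the notation. Section 3 proves expectation-completeness (Corollary 2), including the classical argument of Lovász on which it rests. Section 4 proves the main theorem (Theorem 3). Section 5 shows how to combine the sampler with other pattern distributions, Section 6 compares the proof with earlier work, and Section 7 concludes.

## 2 Background and Notation

Graphs are finite, simple, undirected, and have at least one vertex. The *size* $v(G)$ counts the vertices of $G$. The set $\mathcal G_n$ consists of the graphs of size at most $n$, taken up to isomorphism. A distribution $\mathcal D$ has *full support* on $\mathcal G_n$ if $\mathcal D(F)>0$ for every $F\in\mathcal G_n$.

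A *homomorphism* from $F$ to $G$ is a map $V(F)\to V(G)$ that sends edges to edges. We write $\hom(F,G)$ for the number of homomorphisms and $\operatorname{inj}(F,G)$ for the number of injective ones. Let $e_F$ be the unit vector of $\mathbb R^{\mathcal G_n}$ indexed by $F$. The two embeddings of Welke et al. are

$$
\varphi_F(G)=\hom(F,G)\,e_F,
\qquad
\varphi^{\downarrow}_F(G)=
\begin{cases}
\varphi_F(G)&\text{if } v(F)\le v(G),\\
0&\text{otherwise.}
\end{cases}
$$

For $F\sim\mathcal D$, such an embedding is *expectation-complete* on $\mathcal G_n$ if two graphs of size at most $n$ have the same expected embedding exactly when they are isomorphic.

Computing an embedding means returning $F$ and the entry in coordinate $F$. We measure time on a random access machine that is given $n$, $v(G)$, and the adjacency matrix of $G$. Since $\mathcal G_n$ is finite, a runtime bound has content only if it is uniform in $n$. All constants below are independent of both $n$ and $G$.

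## 3 Expectation-Completeness from Full Support

We first show that any two non-isomorphic graphs are separated by a pattern that is no larger than either of them. The statement and its argument are due to Lovász (1967); see also Lovász (2012, Theorem 5.29).

**Lemma 1 (Lovász).** *If $G$ and $H$ are not isomorphic, there is a graph $F$ with $v(F)\le\min\{v(G),v(H)\}$ and $\hom(F,G)\ne\hom(F,H)$.*

*Proof.* If $v(G)\ne v(H)$, take the one-vertex graph. Otherwise, assume by symmetry that $|E(G)|\ge|E(H)|$. An injective homomorphism from $G$ to $H$ would be bijective on vertices and on edges, and hence an isomorphism. Thus $\operatorname{inj}(G,H)=0<\operatorname{inj}(G,G)$. We can therefore choose a graph $F$ of least size with $\operatorname{inj}(F,G)\neq\operatorname{inj}(F,H)$, and it satisfies $v(F)\le v(G)$.

The non-empty fibres of a homomorphism from $F$ to a graph $X$ form a partition $P$ of $V(F)$ into independent sets. Let $F/P$ be the simple graph obtained by merging each block into one vertex. The homomorphisms with partition $P$ correspond bijectively to the injective homomorphisms from $F/P$ to $X$. Summing over all such partitions gives

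$$
\hom(F,X)=\sum_{P}\operatorname{inj}(F/P,X).
$$

Compare $X=G$ with $X=H$. The term for the partition into singletons is $\operatorname{inj}(F,X)$, so it differs. Every other term has $v(F/P)<v(F)$, so it agrees by minimality. Hence the sums differ. ∎

**Corollary 2.** *If $\mathcal D$ has full support on $\mathcal G_n$ and $F\sim\mathcal D$, then $\varphi_F$ and $\varphi_F^\downarrow$ are expectation-complete on $\mathcal G_n$.*

*Proof.* Isomorphic graphs have equal embeddings for every pattern. For non-isomorphic $G,H\in\mathcal G_n$, let $F_0$ be the pattern from Lemma 1. It is no larger than $G$ or $H$. So, for either embedding, the expected entries in coordinate $F_0$ are $\mathcal D(F_0)\hom(F_0,G)$ and $\mathcal D(F_0)\hom(F_0,H)$. These differ because $\mathcal D(F_0)>0$. ∎

## 4 Computing Embeddings in Expected Linear Time

We now prove the main result. It contains both theorems of Section 4 of Welke et al. (2023), which assert an expected runtime polynomial in $v(G)$ for $\varphi^\downarrow_F$ and for $\varphi_F$, respectively.

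**Theorem 3.** *For every $n\geq1$ there is a distribution $\mathcal D_n$ with full support on $\mathcal G_n$ such that, for $F\sim\mathcal D_n$,*

1. *$\varphi_F$ and $\varphi^\downarrow_F$ are expectation-complete on $\mathcal G_n$, and*
2. *for every $G\in\mathcal G_n$, drawing $F$ and computing $\varphi_F(G)$ and $\varphi^\downarrow_F(G)$ takes expected time $\mathcal O(v(G))$.*

*Proof.* Let $\mathcal D_n$ be the distribution of the following random graph.

> Start with one vertex. Repeatedly toss a coin that shows heads with probability $1/(2n)$, and add a vertex for each head. Stop at the first tail or as soon as there are $n$ vertices. Then join each pair of vertices independently with probability $1/2$.

Every size $m\le n$ can occur, and so can every edge set on $m$ vertices. Hence $\mathcal D_n$ has full support, and Corollary 2 gives the first claim.

Write $v=v(G)\le n$. A pattern of size $m$ is drawn in $\mathcal O(m^2)$ steps. To count its homomorphisms, run through all $v^m$ maps $V(F)\to V(G)$ and test each on the edges of $F$. This yields both embeddings in a total of at most $c\,m^2v^m$ steps, for an absolute constant $c$.

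Reaching size $m$ requires $m-1$ heads in a row, so $\Pr(v(F)=m)\le(2n)^{-(m-1)}$. The expected time is therefore at most

$$
\sum_{m=1}^{n}\frac{c\,m^2v^m}{(2n)^{m-1}}
\;\le\; c\,v\sum_{m=1}^{\infty}\frac{m^2}{2^{m-1}}
\;=\;12\,c\,v. \qquad ∎
$$

The sampler is a single algorithm whose only input is $n$. One draw can thus be shared by all graphs in a dataset, and for every draw the embeddings are exact and invariant under isomorphism. Appendix A shows that the bound also holds with fair random bits only, and with adjacency lists as input.

## 5 Practical Application

In a learning task one usually wants certain patterns, such as large trees or long cycles, to appear often. The distribution $\mathcal D_n$ is not designed for this, but it can be combined with any distribution that is.

**Corollary 4.** *Fix one of the two embeddings. Let $\mathcal Q$ be any distribution on $\mathcal G_n$ for which drawing a pattern and embedding $G$ takes expected time $T(G)$. Under $\frac12(\mathcal Q+\mathcal D_n)$, the embedding is expectation-complete on $\mathcal G_n$ and takes expected time $\mathcal O(T(G)+v(G))$. Every pattern keeps at least half of its probability under $\mathcal Q$.*

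*Proof.* Toss a fair coin to choose between the procedure for $\mathcal Q$ and that of Theorem 3. The mixture is at least $\frac12\mathcal Q$ pointwise. It has full support, so Corollary 2 applies. ∎

## 6 Discussion and Related Work

**The original proof.** The embeddings, expectation-completeness, and its derivation from full support are due to Welke et al. (2023), with preliminary versions by Thiessen et al. (2022) and Welke et al. (2022). So is the plan of making expensive patterns unlikely. Theirs is the only earlier proof of the theorem that we know. Besides citing Lovász' theorem, it uses four ingredients:

- the algorithm of Díaz et al. (2002), which counts homomorphisms along a tree decomposition of the pattern;
- a sampler reaching every pattern of treewidth at most $k$, built from random $k$-trees and their subgraphs;
- a Poisson distribution for $k$, with its parameter $\lambda$ tuned to all input sizes up to $n$ at once;
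- a separate argument for $\varphi_F$ that bounds the expected pattern size.

In the last step they already draw the size from a geometric distribution, with a constant parameter. The change made here is to let that distribution decay at rate $1/(2n)$. It then pays for the entire computation, so the first three ingredients can be dropped and one estimate covers both embeddings.

**Rare expensive computations.** The principle behind our estimate is standard. Algorithms with polynomial expected runtime often fall back on exhaustive search with tiny probability (e.g., Dyer and Frieze, 1989). Unbiased estimators draw a random level whose probability decays faster than its cost grows (Rhee and Glynn, 2015). For homomorphism vectors, Dell et al. (2018) suggest rescaling the entries in order to compare graphs by norms and inner products.

**What the guarantee says.** Expectation-completeness does not promise that a few samples separate a given pair of graphs. For $n\ge2$, our sampler returns a single vertex with probability $1-1/(2n)$. The distribution in the original proof behaves similarly. It has $\lambda=\mathcal O(\log n/n)$, so it returns an edgeless pattern with probability at least $e^{-\lambda}=1-\mathcal O(\log n/n)$. For their experiments, Welke et al. shift the treewidth bound upwards.

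Under $\mathcal D_n$, a pattern of size $m\le n$ has probability at least $\frac12(2n)^{1-m}2^{-\binom m2}$, which is inverse polynomial in $n$ for each fixed pattern. Tree decompositions additionally make *large* patterns of small treewidth affordable. This is useful in practice and can be retained through Corollary 4, but it is not part of the theorem.

**Subgraph counts.** Theorem 3 also holds with $\operatorname{inj}$ in place of $\hom$. Testing a map for injectivity takes $\mathcal O(m^2)$ steps, and the first paragraph of the proof of Lemma 1 supplies a separating pattern. Thus the theorem does not depend on any computational advantage of homomorphism counts over subgraph counts.

## 7 Conclusion

We have proved that homomorphism counts give expectation-complete embeddings in expected linear time. Completeness needs only that every pattern has positive probability. Efficiency needs only that the probability of a pattern size falls faster than the cost of exhaustive search grows. A truncated geometric distribution on the size, followed by uniformly random edges, meets both requirements.

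## References

Dell, H., Grohe, M., and Rattan, G. Lovász meets Weisfeiler and Leman. In *ICALP*, 2018. arXiv:1802.08876.

Díaz, J., Serna, M., and Thilikos, D. M. Counting $H$-colorings of partial $k$-trees. *Theoretical Computer Science*, 281:291–309, 2002.

Dyer, M. E. and Frieze, A. M. The solution of some random NP-hard problems in polynomial expected time. *Journal of Algorithms*, 10:451–489, 1989.

Lovász, L. Operations with structures. *Acta Mathematica Academiae Scientiarum Hungaricae*, 18:321–328, 1967.

Lovász, L. *Large Networks and Graph Limits*. American Mathematical Society, 2012.

Rhee, C.-H. and Glynn, P. W. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63:1026–1043, 2015.

Thiessen, M., Welke, P., and Gärtner, T. Expectation complete graph representations using graph homomorphisms. In *NeurIPS Workshop: New Frontiers in Graph Learning*, 2022.

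Welke, P., Thiessen, M., and Gärtner, T. Expectation complete graph representations using graph homomorphisms. In *Learning on Graphs Conference*, 2022.

Welke, P., Thiessen, M., Jogl, F., and Gärtner, T. Expectation-complete graph representations with homomorphisms. In *ICML*, pp. 36910–36925, 2023. arXiv:2306.05838.

## A Sampling and Counting Details

**Fair bits.** The proof of Theorem 3 works for any probability of heads in $(0,1/(2n)]$. Let $b$ be one more than the number of binary digits of $n$, so that $2^{b}>2n$. Read fair bits until either a zero or $b$ ones have appeared, and report heads in the second case. Heads has probability $2^{-b}$, and a toss uses fewer than two bits in expectation.

**Large counts.** The count never exceeds $v^m$, so it fits into $\mathcal O(m)$ words of $\mathcal O(\log(v+1))$ bits. Incrementing it and advancing to the next map each take $\mathcal O(m)$ steps. The bound $c\,m^2v^m$ therefore assumes no unit-cost arithmetic on large counts.

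**Adjacency lists.** For $m=1$ no edge of $G$ is inspected. For $m\ge2$ the adjacency matrix can be built from adjacency lists in $\mathcal O(v^2)$ steps, which is within $\mathcal O(m^2v^m)$.

**Naming the coordinate.** The sampler specifies the coordinate $e_F$ by a labelled copy of $F$. If a canonical name is wanted, take the lexicographically least adjacency matrix over all vertex orders. There are $m!\le n^{m-1}$ orders, so the series in the proof of Theorem 3 bounds the additional expected time by a constant.
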